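# THE PRICE OF INTERMITTENT DAMPING IN INERTIAL FORWARD-BACKWARD ALGORITHMS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the inertial forward-backward algorithm for convex minimization in a Hilbert space, with a fixed step and an arbitrary momentum sequence $(\alpha_k)\subset[0,1]$ chosen in advance. We determine how much of Nesterov's acceleration survives when the friction $1-\alpha_k$ acts only part of the time. Let $F$ bound the total friction over $N$ iterations, and let $D$ bound the time during which it acts, measured at resolution $\sqrt N$. For $F\ge C\log N$ and $F\sqrt N\le D\le N$, the best worst-case error is of order
$$\min\{N,\ D\,F^{\Theta(\log F)}\}^{-2}.$$
The lower bound holds for each individual sequence, in dimension $\mathcal O(\sqrt N)$. As a consequence, the least number of damped iterations compatible with the rate $\mathcal O(1/N^2)$ is $\exp(\Theta(\sqrt{\log N}))$, although about $\log_2N$ suffice for quadratic functions. With $\exp(o(\sqrt{\log N}))$ damped iterations, the worst-case exponent is no better than that of the method without inertia.

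**Key words.** FISTA; inertial forward-backward algorithms; intermittent damping; lower complexity bounds; restarting.

**AMS subject classification.** 49M37, 65K05, 90C25, 90C60

## 1. Introduction

### 1.1. Problem statement

Let $\mathcal H$ be a real Hilbert space. We minimize $\Theta=\Psi+\Phi$ by the algorithm
$$(IFB)\qquad y_k=x_k+\alpha_k(x_k-x_{k-1}),\qquad x_{k+1}=\operatorname{prox}_{s\Psi}(y_k-s\nabla\Phi(y_k)),$$
under the following hypotheses $(H)$:

- $\Psi$ is convex, proper and lower semicontinuous;
- $\Phi$ is convex with $L$-Lipschitz gradient, and $0<s\le1/L$;
- $S=\operatorname{argmin}\Theta$ is nonempty;
- $\alpha_k\in[0,1]$ for every $k$, and $x_0=x_1$.

Since $x_0=x_1$, we adopt the convention $\alpha_1=0$. The worst-case error of the sequence $(\alpha_k)$ is
$$E_N=\sup\frac{s\,(\Theta(x_{N+1})-\min\Theta)}{d(x_1,S)^2},$$
where the supremum runs over all data satisfying $(H)$ with $x_1\notin S$.

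The *friction* of a set of iterations is the sum of $1-\alpha_k$ over that set. We describe a sequence by two numbers.

- The *total friction* is $F_N=\sum_{k=1}^N(1-\alpha_k)$.
- Cut the positive integers into consecutive cells of length $\lceil\sqrt N\rceil$. The *damping time* $D_N$ is the least total length of a family of cells that carries all of $F_N$, except at most $10^{-6}$.

Our question is how small $E_N$ can be for given values of $F_N$ and $D_N$.

### 1.2. Historical perspective

Without inertia, $E_N$ is of order $1/N$. Nesterov's coefficients [10], used in FISTA [3], give $\mathcal O(1/N^2)$ with $F_N\sim3\log N$ and $D_N\asymp N$. Attouch and Cabot [2] studied general sequences through the numbers $t_k=1+\sum_{i\ge k}\prod_{j=k}^i\alpha_j$. They obtained the rate $\mathcal O(1/t_k^2)$ under the condition
$$t_{k+1}^2-t_k^2\le t_{k+1}.\tag{$K_1$}$$
They also proposed to treat $(\alpha_k)$ as a control variable, with restarting [11] and periodic damping [6] among the intended applications. Such controls concentrate the friction in time. This makes $t_k$ jump upward, which $(K_1)$ forbids.

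For linear problems, concentration can be beneficial. Ghisi, Gobbino and Haraux [6] showed that pulsating damping can outperform every constant damping. Wang [14] accelerated the frictionless dynamics on quadratics by resetting the velocity at Chebyshev times. For general convex functions, acceleration has been obtained with random resets of probability about $1/k$ [5], and with deterministic resets combined with averaging of the trajectory [15].

Lower bounds for arbitrary predetermined parameters are known for gradient descent [7] and for the heavy ball method [8]. They show that these recursions never reach $1/N^2$. The recursion (IFB) does reach it, so a lower bound for (IFB) has to distinguish one sequence from another.

### 1.3. Links with dynamical systems

This paragraph is heuristic. Algorithm (IFB) discretizes $\ddot x+\gamma(t)\dot x+\partial\Theta(x)\ni0$, see [2, 12]. Friction is effective only at times when the kinetic energy $K$ is not small. Without friction, convexity gives
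$$\tfrac{d^2}{dt^2}\tfrac12\|x(t)-x(t_0)\|^2\le3K(t)-K(t_0).$$
So $K$ cannot stay below a third of an earlier value for long. It can, however, do so on a small fraction of the time.

To make a friction $F$ harmless, $K$ must be divided by a constant about $\log F$ times. Each division shrinks the available set of times by a power of $F$. This accounts for the factor $F^{\log F}$. The resolution $\sqrt N$ appears because the discretization itself damps faster oscillations.

### 1.4. Presentation of the results

**THEOREM 1.** *There are absolute constants $c,C>0$ such that the following holds under $(H)$, for every $N\ge2$.*

*A. Every sequence $(\alpha_k)\subset[0,1]$ satisfies*
$$E_N\ \ge\ D_N^{-2}\exp\big(-C\log^2(F_N+\log N)\big).$$
*The bound is realized in dimension at most $4\lceil\sqrt N\rceil$, both by a problem with $\Phi=0$ and $\Psi$ polyhedral, and by a problem with $\Psi=0$.*

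*B. If $F\ge C\log N$ and $F\sqrt N\le D\le N$, there is a sequence in $[0,1]$ with $F_N\le F$, $D_N\le D$ and*
$$E_N\ \le\ C\min\{N,\ D\,F^{c\log F}\}^{-2}.$$

We also always have $E_N\ge1/(2N(N+1))$, as shown by $\Phi=0$, $\Psi(x)=|x|/(N(N+1))$ and $s=x_1=1$. Hence, in the range of part B, the optimal error has order $\min\{N,DF^{\Theta(\log F)}\}^{-2}$.

**COROLLARY 2.** *For $(\alpha_k)\subset[0,1]$, let $Z_N$ be the number of indices $k\le N$ with $\alpha_k<1$.*

*(i) If $\log Z_N=o(\sqrt{\log N})$, then $E_N\ge N^{-1-o(1)}$. Moreover, there is one smooth convex problem on $\ell^2$ whose error is not $\mathcal O(k^{-1-\varepsilon})$ for any $\varepsilon>0$.*

*(ii) If $E_N=\mathcal O(1/N^2)$, then $Z_N\ge\exp(c\sqrt{\log N})$ for large $N$.*

*(iii) There is a sequence in $\{0,1\}$ with $E_N\le C/N^2$ and $Z_N\le\exp(C\sqrt{\log N})$ for all $N\ge2$.*

These results concern predetermined sequences, and do not cover adaptive restarting. Our constants are very far from optimal, and we do not determine the constant in the exponent.

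### 1.5. Organization of the paper

Section 2 collects the basic tools. Part A of Theorem 1 is proved in section 3, and part B in section 4. Section 5 treats special classes of sequences.

## 2. Preliminaries and notations

### 2.1. Two classical inequalities

For $z\in\operatorname{dom}\Theta$, the descent rule [3, Lemma 2.3] reads
$$s(\Theta(x_{k+1})-\Theta(z))+\tfrac12\|x_{k+1}-z\|^2\le\tfrac12\|y_k-z\|^2.\tag{1}$$
Set $W_k=\Theta(x_k)+\frac1{2s}\|x_k-x_{k-1}\|^2$ and $\xi_k=\frac12\|x_k-z\|^2$. As in [2, Propositions 3 and 4], (1) gives
$$W_{k+1}\le W_k-\tfrac{1-\alpha_k^2}{2s}\|x_k-x_{k-1}\|^2,\tag{2}$$
$$\xi_{k+1}-\xi_k\le\alpha_k(\xi_k-\xi_{k-1})+\|x_k-x_{k-1}\|^2-s(\Theta(x_{k+1})-\Theta(z)).\tag{3}$$

### 2.2. Motions and their slack

For the lower bound we first build a trajectory and then interpolate a convex function through it, as in performance estimation [13].

Put $\alpha_k=1$ for $k\le0$ and for $k>N$. Fix $h>0$ and an integer $n$. *Block* $p\in\mathbb Z$ consists of the iterations $(p-1)n<k\le pn$, and has duration $\tau=nh$. The blocks $1,\dots,\bar p=\lceil N/n\rceil$ are called *real*. The *instants* of block $q$ are the indices $i=(q-1)n+1+l$ with $0\le l\le n$. For such an instant we write $t=l/n$.

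A *motion* is given by finitely supported forces $(f_k)$, equal to a constant $f^p$ on each block $p$. Its velocity, position and work vanish in the remote past and satisfy
$$v_{k+1}=\alpha_kv_k+hf_k,\qquad x_{k+1}=x_k+hv_{k+1},\qquad w_{k+1}=w_k+\langle f_k,x_{k+1}-x_k\rangle.$$
Expanding $\|v_{k+1}-hf_k\|^2$ and summing gives
$$w_k=\tfrac12\|v_k\|^2+\tfrac12\sum_{j<k}\big((1-\alpha_j^2)\|v_j\|^2+h^2\|f_j\|^2\big)\ge0.\tag{4}$$

The affine function $a_p(x)=-w_j-\langle f^p,x-x_j\rangle$ is the same for all instants $j$ of block $p$. We define the *slack*
$$\sigma(p,i)=-w_i-a_p(x_i)=w_j-w_i+\langle f^p,x_i-x_j\rangle=\int_j^i\langle f^p-f,dx\rangle,\tag{5}$$
where the integral denotes the oriented sum over the iterations between $j$ and $i$. Work and slack add when motions are placed in orthogonal coordinates.

For an instant $i$ of block $q\ne p$, we put $m=t$ if $q=p+1$, $m=1-t$ if $q=p-1$, and $m=1$ otherwise.

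**LEMMA 3.** *Let $\bar H>0$. Suppose that $\sigma(p,i)\ge0$, $\sigma(p,-\infty)\ge1.5\bar H$ and $w_i\le1.2\bar H$ for all real blocks $p$ and all instants $i$ of real blocks. Set*
$$\Psi=\max\{-1.5\bar H,a_1,\dots,a_{\bar p}\},\qquad\Phi=0,\qquad s=h^2.$$
*Then (IFB), started at $x_1$, generates $x_2,\dots,x_{N+1}$. Moreover $0\in S$ and $\Psi(x_{N+1})-\min\Psi\ge0.3\bar H$.*

*Proof.* If iteration $k$ lies in a real block $p$, the hypotheses give $\Psi(x_{k+1})=a_p(x_{k+1})=-w_{k+1}$. Thus $(y_k-x_{k+1})/s=-f^p\in\partial\Psi(x_{k+1})$. The velocity $v_1$ plays no role because $\alpha_1=0$. Finally, $a_p(0)=-\sigma(p,-\infty)\le-1.5\bar H$. ∎

One scalar motion will be used repeatedly. Given two consecutive intervals of the same duration $T$, the *unit swing* applies the force $1$ on the first. On the second it applies the constant force $-b$ that brings the velocity to zero at the end. One has $0\le b\le1$, because the braking impulses are damped no more than the earlier ones. The velocity stays in $[0,T]$. If the friction of the first interval is at most $1/2$, the distance covered is at least $T^2/4$.

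## 3. The lower bound

Let $C_0$ be a large absolute constant, and set
$$\Gamma=C_0(F_N+\log N),\qquad\beta=\frac{10^{-7}}{\log\Gamma},\qquad\gamma=20\beta,\qquad R=\Gamma^{2/\beta},$$
$$\kappa=10^{-5},\qquad\bar H=R^\gamma/\kappa=\Gamma^{40}/\kappa,\qquad n=10^6\lceil\sqrt N\rceil,\qquad h=\Gamma^{-21}/D_N.$$
Numerical constants are absorbed into powers of $\Gamma$ without comment. These powers are in turn harmless after raising to the exponent $\gamma$, since $\Gamma^{4000\gamma}\le1.01$.

Intervals are intervals of blocks. We write $|J|$ for the duration of $J$, $3J$ for its concentric triple, and $\operatorname{dist}(p,q)=\tau|p-q|$.

The construction goes as follows. Strong friction is enclosed in a few *islands*. Outside them, a chain of swings carries a kinetic energy that is small wherever friction acts. The chain is stopped before each island and rebuilt after it. This yields nonnegative slack for nearby pairs $(p,i)$. Auxiliary coordinates, the *shields*, take care of the distant pairs.

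### 3.1. Islands

Mark the blocks that meet a family of cells realizing $D_N$. Their total duration is at most $\Gamma^{-20}$, and in particular $\tau\le\Gamma^{-20}$. For a marked block put $\nu_p=\tau+10^6\times(\text{its friction})$, and put $\nu_p=0$ otherwise. The total mass of $\nu$ is at most $\Gamma/2$.

For an interval $J$, let $X(J)=h^2\sum_{j\le k}\alpha_{j+1}\cdots\alpha_k$, where $j,k$ run over the iterations of $J$. This is the distance covered during $J$, from rest, under the force $1$. We have
$$|J|^2/\Gamma\le X(J)\le|J|^2,\qquad0\le X(J')-X(J)\le|J'\setminus J|\,|J'|\quad(J\subset J').\tag{6}$$
For the first inequality, cut the iterations of $J$ into at most $2F_N+1$ pieces, each of friction at most $1/2$ apart from its first iteration. Within a piece all the products are at least $1/2$, and Cauchy–Schwarz concludes. The other inequalities follow by counting terms.

Put $\ell(J)=\sqrt{1+X(J)}$, so that $|J|/\sqrt\Gamma\le\ell(J)\le1+|J|$. Among all families of disjoint intervals of real blocks, choose one that minimizes
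$$\sum_I\ell(I)^\beta+\nu\big(\mathbb Z\setminus\textstyle\bigcup I\big).$$
This is a variant of an optimal cover for Hausdorff content [9]. The chosen intervals are the *islands*. We write $\ell_I=\ell(I)$, and $\nu'$ for the restriction of $\nu$ to the complement of the islands.

The minimum is at most $\Gamma/2$. So there are at most $\Gamma$ islands, and $\ell_I^\beta\le\Gamma$. If an interval $J$ cuts no island, minimality gives
$$\nu'(J)+\sum_{I\subset J}\ell_I^\beta\le\ell(J)^\beta.\tag{7}$$
In particular, a block outside the islands has friction at most $2\cdot10^{-6}$, and block $1$ lies in an island. By concavity, for $J\supset I$,
$$\ell(J)^\beta-\ell_I^\beta\le\tfrac\beta2\,\ell_I^{\beta-2}\,(X(J)-X(I)).\tag{8}$$

**LEMMA 4.** *Distinct islands with $\ell_I\ge\ell_{I'}$ satisfy $\operatorname{dist}(I,I')\ge\max\{\Gamma^{-2}\ell_I,\ \Gamma^{301}\ell_{I'}\}$.*

*Proof.* Let $J$ be the smallest interval containing both, and let $e=|J\setminus I|$. If $e\le\ell_I$, then (6)–(8) give $1\le\ell_{I'}^\beta\le\Gamma^{3/2}e/\ell_I$. So in all cases $e\ge\Gamma^{-3/2}\ell_I$, and therefore $\ell(J)\le\Gamma^3e$. By (7), $\ell(J)\ge2^{1/\beta}\ell_{I'}$, whence $e\ge\Gamma^{400}\ell_{I'}\ge2|I'|$. It follows that $\operatorname{dist}(I,I')\ge e-|I'|\ge e/2$. ∎

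To an island $I=[a,b]$ we attach a nondecreasing *ramp* $u=u^I$, given by
$$u_p=0\quad(p\le b),\qquad u_p=\min\{1,\ (X([a,p])-X(I))/\ell_I^2\}\quad(p>b).$$
By (6) and the superadditivity of $X$, for $p\ge b$,
$$u_p\ge\min\{1,\operatorname{dist}(p,I)^2/(\Gamma\ell_I^2)\},\qquad u_{p+1}-u_p\le\Gamma\tau/\ell_I.\tag{9}$$

Let $\rho(p)=\min_{J\ni p}|J|/\nu'(J)\in\,]0,+\infty]$ be the reciprocal of the Hardy–Littlewood maximal function of $\nu'$. A finite cover by intervals has a subcover of multiplicity at most two, so
$$|\{\rho\le\lambda\}|\le\Gamma\lambda.\tag{10}$$
By (9) and (10), we can choose for each island two blocks at which $\rho\ge\Gamma^{-13}\ell_I$:

- a block $c_I<a$ within distance $\Gamma^{-3}\ell_I$ of $I$;
- a block $e_I>b$ with $\frac12\Gamma^{-10}\le u_{e_I}\le\Gamma^{-10}$.

The interval $[c_I,e_I]$ is the *core* of $I$. It lies within distance $\Gamma^{-3}\ell_I$ of $I$, and its duration is at most $\Gamma\ell_I$. By Lemma 4 the cores are disjoint, and the core of $I$ is at distance at least $\frac12\operatorname{dist}(I,I')$ from any other island $I'$.

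Define
$$\eta_I=\ell_I^\gamma\in[1,\Gamma^{20}],\qquad\psi_I(p)=\kappa\eta_I\max\{1,\operatorname{dist}(p,I)/\ell_I\}^{2\gamma},$$
$$\mu(J)=\nu'(J)+\sum_{c_{I'}\in J}\ell_{I'}^\beta.$$
We write $\mu_I(J)$ for the last expression with the term $I'=I$ omitted.

**LEMMA 5.** *Let $I$ be an island and $J$ an interval.*

*(i) We have $\mu_I(J)^{20}\le10^{-3}\max_J\psi_I$.*

*(ii) If $J$ lies to the right of $I$ and ends at $q$, then $\mu_I(J)^{20}\le10^{-3}u_q^2\,\psi_I(q)$.*

*Proof.* Let $\tilde J$ be the smallest interval containing $I$, the islands $I'$ with $c_{I'}\in J$, and the blocks of $J$ outside the islands. It cuts no island, so (7) gives $\mu_I(J)\le\ell(\tilde J)^\beta-\ell_I^\beta$.

(i) Let $d=\max_J\operatorname{dist}(\cdot,I)$ and $y=\max\{1,d/\ell_I\}^\beta$. By Lemma 4, the islands $I'\ne I$ in question satisfy $\ell_{I'}\le2\Gamma^2d$. Hence $\ell(\tilde J)\le\Gamma^4\max\{\ell_I,d\}$, and
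$$\mu_I(J)\le(1.01y-1)\ell_I^\beta\le y^2\ell_I^\beta/3.$$
It remains to note that $3^{-20}\le10^{-3}\kappa$.

(ii) By (i) we may assume $u_q<1$, so that $d\le\sqrt\Gamma\,\ell_I$. We claim that $X(\tilde J)-X(I)\le2u_q\ell_I^2$. This is clear unless $\tilde J$ ends with an island $I'$ that goes beyond $q$. In that case $q>e_I$, so $u_q\ge\frac12\Gamma^{-10}$, while Lemma 4 gives $\ell_{I'}\le\Gamma^{-300}\ell_I$. The claim then follows from (6). Now (8) yields $\mu_I(J)\le\beta u_q\ell_I^\beta$, which suffices. ∎

### 3.2. The local scale

Put $r_I=\Gamma^{300}\ell_I<R$. Set $r(p)=r_I$ on the core of $I$, and outside the cores set
$$r(p)=\min\Big\{\max\{1,\rho(p)\},\ \min_I\max\{r_I,\operatorname{dist}(p,I)\}\Big\}.$$
Lemma 4 shows that, for all $p$ and $I$,
$$r(p)\le\Gamma^{303}\max\{\ell_I,\operatorname{dist}(p,I)\}.\tag{11}$$
Outside the cores, and at their endpoints, we also have $r\le\Gamma^{313}\max\{1,\rho\}$.

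The set $\{r\le\lambda\}$ is covered by $\{\rho\le\lambda\}$ and by the *zones* $\{\operatorname{dist}(\cdot,I)\le\lambda\}$ with $r_I\le\lambda$. Each zone has duration at most $3\lambda$. Hence $|\{r\le\lambda\}|\le\Gamma^2\lambda$.

**LEMMA 6.** *Let $r(p)=\lambda<R$. There is a dyadic interval $Q(p)\ni p$ such that $U(p)=3Q(p)$ has the following properties.*

*(i) We have $r\le\Gamma^{700}\lambda$ on $U(p)$ and on the two blocks adjacent to it, and $|U(p)|\le\Gamma^{702}\lambda$.*

*(ii) The set $\{r\le\lambda\}$ and the cores together occupy a duration at most $\Gamma^{-250}|Q(p)|$ of $U(p)$.*

*Proof.* Let $q$ be a block nearest to $p$ with $r(q)>\Gamma^{700}\lambda$. It lies outside the cores or is an endpoint of one, so $\rho(q)\ge\Gamma^{387}\lambda$. Put $\Delta=\operatorname{dist}(p,q)$, $J=\{\operatorname{dist}(\cdot,p)<\Delta\}$ and $J^+=\{\operatorname{dist}(\cdot,p)\le\Delta\}$. We estimate three subsets of $J$.

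*Blocks with $\rho\le\lambda$.* Such a block lies in an interval $J'$ with $|J'|\le\lambda\nu'(J')$. If $|J'|\ge|J^+|$, the interval $J'\cup J^+$ would give $\rho(q)\le2\lambda$. So $J'\subset3J^+$, and these blocks occupy at most $2\lambda\nu'(3J^+)\le18\lambda\Delta/\rho(q)$.

*Zones.* If $r_I\le\lambda$, then (11) gives $\operatorname{dist}(q,I)\ge\Gamma^{397}\lambda$. If the zone of $I$ meets $J$, its duration is therefore at most $\Gamma^{-396}\Delta$.

*Cores.* If the core of $I$ meets $J$, then $r_I<r(q)$. This implies $\operatorname{dist}(q,I)\ge r_I$, by the definition of $r$ if $q$ is outside the cores, and by Lemma 4 otherwise. Thus $r_I\le3\Delta$, and the core has duration at most $3\Gamma^{-299}\Delta$.

Altogether these sets occupy at most $\Gamma^{-290}\Delta$. They contain $p$, so $\Delta\ge\Gamma^{290}\tau$. Choose $Q(p)$ with $\Delta/8<|Q(p)|\le\Delta/4$. Both assertions follow, since $J\subset\{r\le\Gamma^{700}\lambda\}$. ∎

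When $r(p)\ge R$, we put $U(p)=\mathbb Z$.

### 3.3. Shields

**PROPOSITION 7.** *There is a motion with at most $\bar p$ coordinates, with forces constant on each core, and with $0\le w\le1$, such that for every real block $p$ and every instant $i$ of a block $q\neq p$,*
$$\sigma(p,i)\ge-\Gamma^{-48}m,\qquad\text{and}\qquad\sigma(p,i)\ge\Gamma^{49}\ \text{ if }q\notin U(p).$$
*Its forces are supported in the sets $U(p)$ with $p$ real and $r(p)<R$.*

*Proof.* Put $\zeta=\Gamma^{-50}$. We use one coordinate for each interval $Q$ of the form $Q(p)$ with $p$ real.

Let $V$ consist of the real blocks $p$ with $Q(p)=Q$, together with the cores that contain one of them. Apply Lemma 6 (ii) to the one among these blocks $p$ for which $r$ is largest. It shows that $V$ and the cores occupy at most $\zeta^5|Q|$ of $3Q$. In particular $\tau\le\zeta^5|Q|$, and $V$ lies within distance $\zeta^5|Q|$ of $Q$.

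From the first sixth of $3Q$, delete the cores and at most $2F_N$ further blocks, so that every remaining interval has friction at most $1/2$. One of the remaining intervals contains two consecutive intervals of equal duration at least $|Q|/\Gamma^2$. Choose such a pair in the last sixth as well. The coordinate is driven by the sum of four forces.

1. A multiple of the unit swing on the first pair moves it from $0$ to $\zeta|Q|$.
2. The force $-G$, with $G=\zeta^{-2}/|Q|$, acts on $V$. It creates a velocity in $[-\zeta^3,0]$.
3. A constant force on the last of the four intervals cancels that velocity. Forces 2 and 3 lower the position by at most $3\zeta^3|Q|$.
4. A negative multiple of the unit swing on the last pair returns the coordinate to $0$.

The position always lies in $[0,\zeta|Q|]$, and on $V$ it is at least $(\zeta-3\zeta^3)|Q|$. The speed is at most $5\zeta\Gamma^2$. Off $V$, the force has modulus at most $5\zeta\Gamma^4/|Q|\le G$. Hence the term $f^p(x_i-x_j)$ of (5) is always at least $-3\zeta$. It is at least $\zeta^{-1}-3\zeta$ when $p\in V$ and $q\notin3Q$.

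There are at most $\log_2(\Gamma^{703}R/\tau)\le\Gamma$ dyadic scales, so at most $3\Gamma$ coordinates are active in any block. The velocity terms of (4) therefore sum to at most $\zeta$. The force terms contribute at most $\frac32h|Q|G^2\le2\zeta/n$ per coordinate. As $\bar p\le n$, we obtain $0\le w\le3\zeta$.

By (5), this proves both estimates when $m=1$. When $q=p\pm1$, the integral form of (5) and the bound $G\tau\le\zeta^3$ give $|\sigma(p,i)|\le6\Gamma\zeta^3m$. ∎

### 3.4. The main motion

Define the *profiles*
$$\chi_0(p)=\kappa^{-1}\min\{r(p),R\}^\gamma,\qquad\chi_I(p)=\begin{cases}\eta_I+\psi_I(p),&p<c_I,\\(u^I_p)^2\,\psi_I(p),&p\ge c_I.\end{cases}$$
The use of a small power of a maximal function as a weight follows Coifman and Rochberg [4]. Let $H_p$ be the minimum of all the profiles at $p$ if $p$ is real, and let $H_p=0$ otherwise. A profile attaining the minimum is called *active* at $p$. We have $H_p\le\bar H$, and $H_p=0$ from $c_I$ to the end of $I$.

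**LEMMA 8.** *(i) If $\nu'_p+\nu'_{p+1}>0$, then $H_p\le2/\kappa$.*

*(ii) Every profile is at least $\Gamma^{-21}$, except $\chi_I$ on $[c_I,e_I-1]$.*

*(iii) If $r(p)\ge R$, only $\chi_0$ can be active at $p-1$ or at $p$.*

*(iv) Let $p'\in\{p-1,p\}$, and let $q$ belong to $U(p)$ or be adjacent to it. Then $\chi_0(q)\le1.01\chi_0(p')$. If $\chi_I$ is active at $p'$, then $\psi_I(q)\le1.01\psi_I(p')$.*

*Proof.* (i) We have $\rho(p)\le2$, so $r(p)\le2$ if $p$ is outside the cores. On the core of $I$, we have $\chi_I\le\Gamma^{-20}\kappa\eta_I\le1$.

(ii) This follows from the choice of $e_I$.

(iii) Both blocks are at distance at least $R/2$ from every island. There $\chi_I\ge\psi_I\ge0.9\kappa R^{2\gamma}/\eta_I>\bar H$.

(iv) Apply Lemma 6 (i) at $p$ and at $p-1$. It gives $\min\{r(q),R\}\le\Gamma^{1400}\min\{r(p'),R\}$. If $\chi_I$ is active at $p'$, then $r(p)<R$ by (iii). Lemma 6 (i) and (11) then give $\operatorname{dist}(q,I)\le\Gamma^{1007}\max\{\ell_I,\operatorname{dist}(p',I)\}$. ∎

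The *main motion* has three kinds of coordinates. For an instant of a block outside the islands, put
$$\phi=\frac{l(l+1)}{n(n+1)}\le t.$$
For an instant of a block in an island, put $\phi=0$.

**Swings.** If $H_p>0$, the blocks $p$ and $p+1$ lie outside the islands. *Swing $p$* is the unit swing on these two blocks, multiplied by $\sqrt{2H_p}/\tau$.

Let $\omega_p\le10^{-5}$ be $1/n$ plus the friction of the two blocks. Up to a relative error $10^{-4}$, the braking force equals the pushing force in modulus, and the velocity equals $t\sqrt{2H_p}$ in block $p$ and $(1-t)\sqrt{2H_p}$ in block $p+1$. Summing these velocities, and using (4) for the final work $w_\infty$, we find
$$w_i\le1.001\phi H_p\ \text{ in block }p,\qquad w_i-w_\infty\le1.001(1-t)H_p\ \text{ in block }p+1,\qquad w_\infty\le2\omega_pH_p.\tag{12}$$
By (5), we also have
$$\sigma(p,i)\ge1.9mH_p\ \text{ for $i$ after block }p,\qquad\sigma(p+1,i)\ge1.9mH_p\ \text{ for $i$ before block }p+1.\tag{13}$$

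**Cliffs.** The *cliff* of $I$ applies the force $\sqrt{2.2\eta_I}/\tau$ on block $c_I$ only. At an instant of that block, the work already done is at most $1.11\phi\eta_I$, and the work still to be done is at least $1.09(1-t)\eta_I$.

**Slopes.** Let $g=\sqrt{\eta_I}/(10\ell_I)$. The *slope* of $I$ applies the force $g(1-u_p/2)$ on each block $p$, from $c_I$ up to and including the first block with $u_p=1$. By (6) and (9), its total work is at most $4g^2\ell_I^2=0.04\eta_I$. Within block $c_I$, its work is at most $0.04\phi\eta_I$.

Once a cliff or a slope has started, its force is nonincreasing and its velocity is nonnegative. By (5), its slack $\sigma(p,i)$ is therefore nonnegative for all $i$ whenever $p\ge c_I$.

For the slope we need more. If $c_I\le p<q$ and $i$ is an instant of block $q$, then
$$\sigma(p,i)\ge\phi B_q+(1-\phi)B_{q-1},\qquad\text{where }B_q=\eta_I(u_q-u_p)^2/1600.\tag{14}$$
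Indeed, while the slope acts, its velocity is at least $g/2$ times the velocity produced by the force $1$ applied from the beginning of $I$. A block $j>p$ thus contributes to (5) at least
$$\tfrac14g^2\ell_I^2(u_j-u_p)(u_j-u_{j-1})\ge2(B_j-B_{j-1}).$$
Consider now a block outside the islands, which the comparison velocity enters with the value $v$. After $l$ iterations it lies between $(v+lh)/2$ and $v+lh$. The first $l$ iterations therefore supply at least the fraction $\phi/2$ of the displayed bound. This proves (14).

### 3.5. The convexity inequalities

**PROPOSITION 9.** *Let $p\ne q$ be real blocks, and let $i$ be an instant of $q$. The main motion satisfies $\sigma(p,i)\ge-1.1\bar H$. If $q\in U(p)$, then $\sigma(p,i)\ge0$. If in addition $p$ and $q$ do not lie in the same core, then $\sigma(p,i)\ge\Gamma^{-22}m$. Finally, $w\le1.1\bar H$ up to the end of block $\bar p$.*

*Proof.* **Step 1: the work done after block $p$.** Let $q>p$, and put $A_p=0$ and
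$$A_q=1.01H_q+2\sum_{p<j<q}\omega_jH_j+1.2\sum_{p<c_I\le q}\eta_I.$$
By (12) and the bounds on cliffs and slopes, the coordinates that start after block $p$ have done, at the instant $i$, a work at most $\phi A_q+(1-\phi)A_{q-1}$.

Put $J=[p+1,q]$. In the first sum, the terms $1/n$ and the friction of unmarked blocks contribute at most $10^{-5}\max_JH$. By Lemma 8 (i), the friction of marked blocks contributes at most
$$4\cdot10^{-6}\,\nu'(J)\min\{\max_JH,\ 2/\kappa\}.$$
This is at most $10^{-5}\max_JH$ if $\nu'(J)\le1$, and at most $0.8\,\nu'(J)^{20}$ otherwise. Since $\eta_I=(\ell_I^\beta)^{20}$, we obtain
$$A_q\le1.02\max_JH+2\mu(J)^{20}.\tag{15}$$
In the same way, for any island $I$,
$$A_q\le1.01H_q+0.01\max_JH+2\mu_I(J)^{20}+1.2\eta_I\mathbf 1_{c_I\in J}.\tag{16}$$
We always have $\mu(J)\le\Gamma$. Taking $p$ in the remote past in (15) thus gives $w\le1.1\bar H$.

**Step 2: the case $q>p$.** A coordinate that starts after block $p$ has slack $-w_i$. Every other coordinate has nonnegative slack. Hence $\sigma(p,i)\ge-1.1\bar H$.

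Now let $q\in U(p)$, and fix a profile active at $p$. If this profile is $\chi_I$ and $p\ge c_I$, define $B_q$ by (14). Otherwise put $B_q=0$. We claim that
$$A_q\le1.6H_p+B_q/2.\tag{17}$$

*(a) The active profile is $\chi_0$.* By Lemma 8 (iv), $\max_JH\le1.01H_p$. If $r(p)\ge R$, then $\mu(J)^{20}\le\Gamma^{20}\le\kappa H_p$. If $r(p)<R$, each island with $c_I\in J$ satisfies $r_I\le\Gamma^{700}r(p)$. Apply (7) to the smallest interval containing these islands and the blocks of $J$ outside the islands. This gives $\mu(J)^{20}\le(\Gamma^{704}r(p))^\gamma\le1.01\kappa H_p$. In both cases, (15) implies (17).

*(b) The active profile is $\chi_I$, and $p<c_I$.* Here $H_p=\eta_I+\psi_I(p)$ and $\max_JH\le1.01H_p$. Lemma 5 (i) gives $\mu_I(J)^{20}\le0.002H_p$. If $q<c_I$, then (16) gives $A_q\le1.1H_p$. If $q\ge c_I$, then $H_q\le1.01\psi_I(p)$, and (16) gives $A_q\le1.3H_p$.

*(c) The active profile is $\chi_I$, and $p\ge c_I$.* Let $b$ be the last block of $I$. If $q\le b$, then $A_q=0$. Otherwise we may take $J=[\max\{p,b\}+1,q]$ in (15), because no coordinate starts in $[c_I+1,b]$. The profile $\chi_I$ is nondecreasing from $c_I$ on. Lemmas 5 (ii) and 8 (iv) therefore give
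$$A_q\le1.03\chi_I(q)\le1.05\psi_I(p)u_q^2\le1.05\psi_I(p)\big(1.5u_p^2+3(u_q-u_p)^2\big).$$
If $u_p=1$, the last term vanishes. If $u_p<1$, then $\psi_I(p)\le1.01\kappa\eta_I$ by (9), and that term is at most $B_q/2$. This proves (17).

Use (17) for $q$ and for $q-1$, together with (13) and (14). Recall that $A_p=B_p=0$, and that $\phi\le m$ when $q=p+1$. We get
$$\sigma(p,i)\ge0.3mH_p+B_{q-1}/2\ge0.$$
If $H_p\ge\Gamma^{-21}$, this is at least $\Gamma^{-22}m$. Otherwise, by Lemma 8 (ii), we are in case (c) and $p$ lies in the core of $I$. If $q$ is outside that core, then $u_{q-1}\ge\frac12\Gamma^{-10}$, and
$$\sigma(p,i)\ge0.3\kappa m\big(u_p^2+(u_{q-1}-u_p)^2\big)\ge\Gamma^{-22}m.$$

**Step 3: the case $q<p$.** By (13), swing $p-1$ contributes at least $1.9mH_{p-1}$. The only negative contributions come from swing $q-1$ and, if $q<p-1$, from swing $q$. Put $H^*=\max\{H_{q-1},H_q\}$. By (12), their sum is at least $-1.01mH^*\ge-1.1\bar H$.

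Let $q\in U(p)$, and fix a profile active at $p-1$. We have $H^*\le1.01H_{p-1}$ in each of the following cases:

- the profile is $\chi_0$, by Lemma 8 (iv);
- it is $\chi_I$ with $p-1<c_I$, by the same lemma;
- it is $\chi_I$ with $c_I<q$, by monotonicity.

In these cases $\sigma(p,i)\ge0.8mH_{p-1}$.

In the remaining case, the profile is $\chi_I$ and $q\le c_I\le p-1$. As in (c), $\psi_I(p-1)\le H_{p-1}+1.01\kappa\eta_I$. Hence
$$H^*\le\eta_I+1.01\psi_I(p-1)\le1.01(\eta_I+H_{p-1}).$$
Put $m'=1-t$ if $q=c_I$, and $m'=1$ otherwise, so that $m'\le m$. Since $H_{c_I}=0$, the negative contributions total at least $-1.01m'H^*$. The cliff of $I$ contributes at least $1.09m'\eta_I$. Thus
$$\sigma(p,i)\ge0.8mH_{p-1}+0.05m'\eta_I.$$

This settles the matter when $H_{p-1}\ge\Gamma^{-21}$. Otherwise the active profile is some $\chi_I$, and both $p-1$ and $p$ lie in the core of $I$. If $q$ is outside that core, then $q<c_I$, and the last inequality gives $\sigma(p,i)\ge0.05$. ∎

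### 3.6. Proof of Theorem 1 A

Place the main motion and the shields in orthogonal coordinates. There are at most $4\bar p\le4\lceil\sqrt N\rceil$ coordinates in all. We check the hypotheses of Lemma 3.

Let $p\ne q$ be real blocks. By Propositions 7 and 9, the total slack is nonnegative in each of the following cases.

- If $q\notin U(p)$, it is at least $\Gamma^{49}-1.1\bar H$.
- If $q\in U(p)$ and the two blocks lie in the same core, the shields have zero slack, because their forces are constant there.
- In the remaining case, it is at least $(\Gamma^{-22}-\Gamma^{-48})m$.

Next, every coordinate of the main motion has $\sigma(p,-\infty)\ge0$. If $r(p)<R$, the shields add at least $\Gamma^{49}$. If $r(p)\ge R$, Lemma 8 (iii) and (iv) give $H_{p-1}\ge0.99\bar H$, so swing $p-1$ contributes at least $1.8\bar H$. In both cases $\sigma(p,-\infty)\ge1.5\bar H$. Finally, $w\le1.1\bar H+1\le1.2\bar H$.

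By (4), the speed is at most $\sqrt{2.4\bar H}$. The motion starts at most a time $\Gamma^{703}R$ before block $1$. Hence $\|x_1\|^2\le2.4\bar H\,\Gamma^{1406}R^2$, and Lemma 3 gives
$$E_N\ge\frac{0.3\bar Hh^2}{\|x_1\|^2}\ge\frac1{\Gamma^{1449}R^2D_N^2}.$$
Since $R=\exp(2\cdot10^7\log^2\Gamma)$, this is the announced estimate.

For the smooth version, take as $\Phi$ the Moreau envelope $\Psi_s$, with no nonsmooth term. Its gradient is $1/s$-Lipschitz. It has the same minimizers and the same minimum as $\Psi$, and it produces the same iterates. Moreover $\Psi_s\ge a_{\bar p}-\frac12h^2\|f^{\bar p}\|^2$. In one block there act at most two swings, one cliff, $\Gamma$ slopes and $3\Gamma$ shields, and the formulas for their forces give $h^2\|f^{\bar p}\|^2\le0.1\bar H$. The final gap is therefore still at least $0.2\bar H$. ∎

## 4. The matching upper bound

Replacing $\Theta$ by $s\Theta$, we assume $s=1$.

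### 4.1. One run

A *run* of length $n$ is the word $(0,\alpha,\dots,\alpha)$ of $n$ momentum coefficients. It is *free* if $\alpha=1$, and *viscous* if $\alpha=1-1/n$. In both cases its friction is at most $2$.

Suppose that the run takes $x\in\operatorname{dom}\Theta$ through $x^1,\dots,x^n=x'$. Its *gain* and its *depth* are
$$e=\Theta(x)-\Theta(x'),\qquad d=\frac1n\sum_{i=1}^nd_i,\quad\text{where }d_i=\Theta(x)-\Theta(x^i).$$

**LEMMA 10.** *We have $d_i\ge0$ for all $i$. If $\Delta=\Theta(x)-\Theta(z)\ge0$, then*
$$\|x'-z\|^2\le\|x-z\|^2+n^2(6d-\Delta/2),\tag{18}$$
$$\Delta\le6d+2e+3\sqrt e\,\|x'-z\|/n.\tag{19}$$
*Some iterate $z$ of the run satisfies $\Theta(z)\le\Theta(x)-d$ and $\|x'-z\|^2\le2n^2d$. For a viscous run, $d\le2e$.*

*Proof.* Put $x^0=x$ and $K_i=\frac12\|x^i-x^{i-1}\|^2$. By (2), $0\le K_i\le d_i$. Since $1+\alpha+\dots+\alpha^{i-1}\ge i/2$ for $i\le n$, iterating (3) gives
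$$\xi_i-\xi_{i-1}\le3nd-i\Delta/2.$$
Summation yields (18). The case $i=n$ yields (19), because $\xi_{n-1}-\xi_n\le e+\sqrt{2e}\,\|x'-z\|$.

The length of the path is at most $\sum_i\sqrt{2d_i}\le n\sqrt{2d}$. So the iterate of lowest value has the two stated properties.

For a viscous run, $1-\alpha^2\ge1/n$, and (2) gives $\frac1n\sum_iK_i\le e$. It also gives $d_i\le K_i+e$. Hence $d\le2e$. ∎

### 4.2. A recursive word

The depth of a free run is not controlled by its gain. We recover control by appending shorter runs. Recursive schedules of a different kind were used for step sizes in [1].

Fix an integer $b\ge1$. For $r\ge0$ put $M_r=2^{r+8}$ and $\Lambda_r=(36M_r)^2$. Define words $\mathsf B_r(n)$ as follows.

- If $n\le b$, then $\mathsf B_r(n)$ is the viscous run of length $n$.
- If $n>b$, it is the free run of length $n$, followed by $48$ copies of $\mathsf B_{r+1}(n')$, where $n'=\lceil n/M_r\rceil$.

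Either $n'=1$ or $n'\le2^{-r-7}n$. By induction, $\mathsf B_r(n)$ has length at most $50n$. For $n>b$, the recursion defining $\mathsf B_0(n)$ has depth at most $1+\sqrt{2\log_2(n/b)}$, so this word contains at most
$$49^{\,1+\sqrt{2\log_2(n/b)}}\quad\text{runs}.\tag{20}$$

**PROPOSITION 11.** *Let $G$ be the total decrease of $\Theta$ along $\mathsf B_r(n)$, and let $n_j$ and $d^{(j)}$ be the lengths and depths of its runs. Then*
$$d^{(1)}\le\Lambda_rG,\qquad\sum_jn_j^2d^{(j)}\le2\Lambda_rn^2G.$$

*Proof.* We argue by induction on $n$. For $n\le b$, use Lemma 10. Let $n>b$. The $48$ subwords satisfy
$$\sum_{j\ge2}n_j^2d^{(j)}\le\Lambda_rn^2G.\tag{21}$$
Indeed, the left side is at most $2G$ if $n'=1$. Otherwise it is at most $8\Lambda_r(n/128)^2G$, by the induction hypothesis. It thus suffices to bound $d=d^{(1)}$.

Suppose that $d>\Lambda_rG$, and let $z$ be the iterate of the first run given by Lemma 10. Every later run starts with $\Delta\ge d-G\ge0$. By (18) and (21), every later run ends at squared distance at most $2n^2d+6\Lambda_rn^2G\le8n^2d$ from $z$.

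One of the subwords decreases $\Theta$ by at most $G/48$. Its first run has depth at most $\Lambda_{r+1}G/48\le d/12$. Applying (19) to this run gives
$$d-G\le d/2+2G+9M_r\sqrt{dG}\le3d/4+2G.$$
Thus $d\le12G$, a contradiction. ∎

### 4.3. Proof of Theorem 1 B

Put $\Lambda=12\Lambda_0$, $\delta=\Theta-\min\Theta$, and let $z$ be the projection of $x_1$ onto $S$. If $\mathsf B_0(n)$ takes $x$ to $x'$, then (18) and Proposition 11 give
$$\|x'-z\|^2+\Lambda n^2\delta(x')\le\|x-z\|^2+(\Lambda-\tfrac12)n^2\delta(x).$$
Sum this inequality over $6\Lambda$ consecutive copies of the word, taking $x$ to $x''$. Since $\delta$ is nonincreasing from one copy to the next,
$$\|x''-z\|^2+\Lambda(2n)^2\delta(x'')\le\|x-z\|^2+\Lambda n^2\delta(x).\tag{22}$$

Begin the sequence with $\alpha_1=0$, so that $\|x_2-z\|^2+2\delta(x_2)\le\|x_1-z\|^2$ by (1). Then, at stage $j=0,1,\dots$, use $6\Lambda$ copies of $\mathsf B_0(2^j)$. Stage $j$ is over after at most $C_12^j$ iterations, with $C_1$ absolute. By (22), at that point
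$$\delta\le4^{-j}d(x_1,S)^2.\tag{23}$$
By Lemma 10, this bound persists along any subsequent runs.

Given $N$, $F$ and $D$, take $b=\lceil D/F\rceil\ge\sqrt N$. Let $j$ be the largest integer such that
$$2^j\le\min\{N/C_1,\ b\,F^{2c\log F}\}.$$
After stage $j$, fill the remaining iterations with one free run.

We choose $c$ small, and then $C$ large, which makes $F$ and $N\ge F^2$ large. The stages with $n\le b$ occupy an initial segment of length $\mathcal O(b)$, and have friction $\mathcal O(\log N)$. By (20), the later stages contain at most $\sqrt F$ runs. In each of these runs the friction is at most $2$, and it is confined to at most $b$ consecutive iterations. Therefore
$$F_N=\mathcal O(\log N+\sqrt F),\qquad D_N=\mathcal O(b\sqrt F).$$
For $C$ large this gives $F_N\le F$ and $D_N\le D$. Finally $bF^{2c\log F}\ge DF^{c\log F}$, and (23) completes the proof. ∎

## 5. Application to special classes of sequences

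### 5.1. Few damped iterations: proof of Corollary 2

We have $F_N\le Z_N$ and $D_N\le2Z_N\sqrt N$. Theorem 1 A gives, with another absolute constant $C'$,
$$E_N\ge N^{-1}\exp\big(-C'\log^2(Z_N+\log N)\big).$$
This proves (ii) and the first assertion of (i).

For the second assertion of (i), take the smooth problems $\Phi_j$ of Theorem 1 A at the horizons $N_j=2^{j^2}$. Shift and rescale them so that $s=1$, $\min\Phi_j=\Phi_j(0)=0$, and the initial point has norm $2^{-j}$. Their direct sum is a convex function on $\ell^2$ with $1$-Lipschitz gradient, on which (IFB) acts component by component. After $N_j$ iterations, its error is at least $4^{-j}N_j^{-1-o(1)}=N_j^{-1-o(1)}$.

For (iii), take $b=1$ in section 4.3 and run all the stages. Every coefficient is then $0$ or $1$, and the conclusion follows from (20) and (23). ∎

### 5.2. Restarts at the powers of two

Let $\alpha_k=0$ when $k$ is a power of two, and $\alpha_k=1$ otherwise. Suppose first that $\Psi=0$ and that $\Phi$ is quadratic. At a spectral value $\sin^2\theta$ of $s\nabla^2\Phi$, a free run of length $n$ multiplies the error by $\cos^n\theta\,\cos n\theta$. Viète's identity
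$$\prod_{i<j}\cos(2^i\theta)=\frac{\sin(2^j\theta)}{2^j\sin\theta}$$
then gives $\Phi(x_{2^j})-\min\Phi\le4^{-j}d(x_1,S)^2/(2s)$. By (2),
$$\Phi(x_k)-\min\Phi\le\frac{2\,d(x_1,S)^2}{s\,k^2}\qquad\text{for all }k.$$
On general convex problems, the same sequence has $E_N\ge N^{-1-o(1)}$, by Corollary 2. The obstruction in Theorem 1 is therefore invisible on quadratic functions.

### 5.3. Nesterov's friction delivered in pulses

Let $a>3$, and let $1=k_0<k_1<\cdots$ enumerate the integers $\lceil e^{\sqrt j}\rceil$, $j\ge0$. Put $\alpha_{k_j}=(k_{j-1}/k_j)^a$ for $j\ge1$, and $\alpha_k=1$ for all other $k\ge2$.

Then $\alpha_k\to1$, and $\prod_{j=k}^i\alpha_j\sim(k/i)^a$ as $k\to+\infty$, uniformly in $i\ge k$. Hence $t_k\sim k/(a-1)$, exactly as for $\alpha_k=1-a/k$, for which the rate is $o(1/k^2)$ [2].

Here, however, $Z_N=\mathcal O(\log^2N)$, so Corollary 2 (i) applies. Without a pointwise condition such as $(K_1)$, the asymptotic behavior of $t_k$ does not even determine the exponent of the rate.

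The following table summarizes these situations.

| Sequence | $F_N$ | $D_N$ | $E_N$ |
|---|---|---|---|
| Nesterov's sequence | $\sim3\log N$ | $\asymp N$ | $\asymp N^{-2}$ |
| Section 4.3 with $b=1$ | $e^{\Theta(\sqrt{\log N})}$ | $N^{1/2+o(1)}$ | $\asymp N^{-2}$ |
| Any sequence in $[0,1]$ with these budgets | $e^{o(\sqrt{\log N})}$ | $\mathcal O(N^\theta)$ | $\ge N^{-2\theta-o(1)}$ |
| Sections 5.2 and 5.3 | $\mathcal O(\log N)$ | $N^{1/2+o(1)}$ | $\ge N^{-1-o(1)}$ |

## References

[1] J. M. Altschuler, P. A. Parrilo, *Acceleration by stepsize hedging I: multi-step descent and the silver stepsize schedule*, arXiv:2309.07879 (2023).

[2] H. Attouch, A. Cabot, *Convergence rates of inertial forward-backward algorithms*, SIAM J. Optim., 28 (2018), pp. 849–874.

[3] A. Beck, M. Teboulle, *A fast iterative shrinkage-thresholding algorithm for linear inverse problems*, SIAM J. Imaging Sci., 2 (2009), pp. 183–202.

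[4] R. R. Coifman, R. Rochberg, *Another characterization of BMO*, Proc. Amer. Math. Soc., 79 (1980), pp. 249–254.

[5] Q. Fu, A. Wibisono, *Hamiltonian descent algorithms for optimization: accelerated rates via randomized integration time*, arXiv:2505.12553 (2025).

[6] M. Ghisi, M. Gobbino, A. Haraux, *The remarkable effectiveness of time-dependent damping terms for second order evolution equations*, SIAM J. Control Optim., 54 (2016), pp. 1266–1294.

[7] J. Ma, Y. Chen, *A lower bound for stepsize-based acceleration of gradient descent*, arXiv:2608.10418 (2026).

[8] J. Ma, J. Zhang, *A lower bound for the heavy-ball method on smooth convex functions*, arXiv:2609.08656 (2026).

[9] P. Mattila, *Geometry of Sets and Measures in Euclidean Spaces*, Cambridge University Press, 1995.

[10] Y. Nesterov, *A method of solving a convex programming problem with convergence rate $O(1/k^2)$*, Soviet Math. Dokl., 27 (1983), pp. 372–376.

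[11] B. O'Donoghue, E. Candès, *Adaptive restart for accelerated gradient schemes*, Found. Comput. Math., 15 (2015), pp. 715–732.

[12] W. Su, S. Boyd, E. J. Candès, *A differential equation for modeling Nesterov's accelerated gradient method: theory and insights*, J. Mach. Learn. Res., 17 (2016), pp. 1–43.

[13] A. B. Taylor, J. M. Hendrickx, F. Glineur, *Exact worst-case performance of first-order methods for composite convex optimization*, SIAM J. Optim., 27 (2017), pp. 1283–1313.

[14] J.-K. Wang, *Hamiltonian descent and coordinate Hamiltonian descent*, arXiv:2402.13988 (2024).

[15] X. Wang, V. Srinivasan, Q. Fu, S. Mitra, A. Wilson, A. Wibisono, *Accelerated convex optimization via Hamiltonian dynamics with deterministic integration time*, arXiv:2606.17260 (2026).
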